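\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\ba{\mathbf{a}}\def\bc{\mathbf{c}}\def\bd{\mathbf{d}}\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}\def\bq{\mathbf{q}}\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}\def\cL{\mathcal{L}}\def\supp{\mathrm{supp}}
\def\NE{\texttt{NESLR}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A Newton Exchange Algorithm for $\ell_2$-Regularized Sparse Logistic Regression and Its Polylogarithmic Dependence on the Penalty for Separable or Perturbed Datasets}
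\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Xiu and Zhou gave a Newton method for sparsity constrained logistic regression with ridge penalty $\lambda$. Their theorem states that it converges to a $\tau$-stationary point, eventually quadratically, for $\tau=O(\lambda^2)$. We strengthen this result for small $\lambda$. On every dataset, our method converges quadratically to a $\tau$-stationary point with $\tau$ at least of order $1/(\lambda+\ell_*)$, where $\ell_*$ is the loss at the limit. This order cannot be improved. On linearly separable data, and so for all labels and sparsity levels when the sample matrix has full row rank, the method gets within distance $\varepsilon$ of its limit in $N_0+\log_2\log_2(1/\varepsilon)$ Newton steps. Here $N_0$ is polynomial in the dimensions, the inverse margin and $\log(1/\lambda)$, although the condition number is of order $1/\lambda$. For a random perturbation of arbitrary data, a bound polynomial in $\log(1/\lambda)$ holds with no margin assumption.
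\end{abstract}
\end{frontmatter}

\section{Introduction}
Logistic regression is a standard model for binary classification. Given samples $\bx_i\in\mathbb R^p$ with labels $y_i\in\{0,1\}$, it fits a classifier $\bz$ through the loss
\[
\ell(\bz):=\frac1n\sum_{i=1}^n\psi(\langle\ba_i,\bz\rangle),\qquad \psi(t):=\ln(1+e^{-t}),\qquad \ba_i:=(2y_i-1)\bx_i.
\]
Gene expression and text data often have $n<p$. Such data are usually linearly separable, so that $\ell$ has no minimizer, and only a few of their features are of interest.

\subsection{Sparse logistic regression}
Both difficulties are addressed by the sparse logistic regression (SLR) model of \cite{BRB},
\begin{equation}\label{P}
f_s:=\min\Big\{f(\bz):=\ell(\bz)+(\lambda/2)\|\bz\|^2:\ \|\bz\|_0\le s\Big\},
\end{equation}
where $\lambda>0$ and $1\le s<p$. Algorithms for \eqref{P} aim at a $\tau$-stationary point \cite{BE}. Such a point is a local minimizer, and the condition gets stronger as $\tau$ grows.

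Let $X$ have rows $\bx_i^T$, and put $\lambda_{\rm x}:=\lambda_{\max}(X^TX)/(4n)$ and $L:=\lambda+\lambda_{\rm x}$. Wang, Xiu and Zhou \cite[Theorem 3.4]{WXZ} analyse a Newton method with backtracking factor $c\in(0,1)$ under the restriction
\begin{equation}\label{oldtau}
0<\tau<\min\{2\lambda/L^2,\ c\lambda^2/(4L^3)\}.
\end{equation}
Their theorem gives convergence to a $\tau$-stationary point, with support identification and a quadratic rate after an unspecified number of iterations. Their experiments use $\lambda=10^{-5}/n$. For such a penalty the range \eqref{oldtau} is very narrow, and an iteration bound proportional to the condition number $L/\lambda$ would also say little. We ask what can be guaranteed when $\lambda$ is this small.

\subsection{Methods of solving SLR}
\paragraph{Newton-type methods} Related methods appear in \cite{GPGN,NHTP}. Gradient projection Newton pursuit \cite{GPNP} reaches any $\tau$ below the reciprocal of a global restricted smoothness constant, and \cite{BGPNP} extends it to Bregman distances. The rates in these papers hold for sufficiently large iteration numbers. For penalized models, \cite{XTY} counts iterations after the support has been identified. Without a sparsity constraint, Newton methods with logarithmic dependence on $1/\lambda$, times a factor involving the norm of the solution, are given in \cite{MBR}.

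\paragraph{Greedy methods} The sparse-simplex methods of \cite{BE} and the replacement method of \cite{JTD} exchange one index at a time. The former attain strong coordinatewise optimality conditions asymptotically. Iteration counts are known for recovery of a sparse signal: $O(s)$ under restricted isometry \cite{BFH}, and $O(s\kappa\log\kappa)$ with an enlarged support and a restricted condition number $\kappa$ \cite{Zhang,SL}. For $\ell_0$-penalized problems, \cite{Lu} bounds the number of support changes through the fixed threshold that the penalty supplies. Problem \eqref{P} has no such threshold.

Closest to our technique is the work of Axiotis and Sviridenko \cite{AS}. As in \cite{JT}, they use the fact that the curvature of $\ell$ decreases with its value. Their greedy method reaches the loss $(1+\delta)\ell(\bu)+\varepsilon$ in $O(\|\bu\|_1^2(1/\delta+\log(1/\varepsilon)))$ steps. Its support grows with the number of steps, and the guarantee concerns the value of the loss rather than a stationary point of \eqref{P}.

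\subsection{Our contributions}
We propose a Newton exchange method for SLR (\NE). It has one parameter $\theta\in(0,1)$, regarded as fixed in all $O(\cdot)$ bounds. Features are scaled to $[-1,1]$.

C1) On every dataset, \NE\ converges quadratically to a $\tau_*$-stationary point $\bz^*$ with
\[
\tau_*\ge\theta/\min\{L,\ \lambda+4\ell(\bz^*)\},
\]
see Theorem \ref{main}. This covers all $\tau<1/L$, and goes far beyond when the fit is good. Example \ref{sharp} shows that the order is best possible.

C2) On linearly separable data, the index set changes $O(\log^2(1/\lambda))$ times, and distance $\varepsilon$ from $\bz^*$ is reached in $O(\log^3(1/\lambda))+\log_2\log_2(1/\varepsilon)$ Newton steps. The hidden factors are polynomial in $n$, $s$ and the inverse margin, see Theorem \ref{sep}. The separating classifier may be dense. No restricted isometry, signal strength or relaxation of $s$ is assumed.

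C3) For arbitrary labels and a random perturbation of an arbitrary sample matrix, the number of steps is polynomial in $n$, $p$, $\log(1/\lambda)$ and the inverse perturbation size, see Theorem \ref{smooth}.

To our knowledge, C2) and C3) are the first bounds for approaching an exact $\tau$-stationary point of \eqref{P} that are polynomial in the dimensions and $\log(1/\lambda)$. They rest on a dichotomy. While the mean residual is large, the gradient is comparable to it, and each exchange reduces $f$ by a fixed factor. When the mean residual is small, the ridge term is comparable to the curvature of the loss, and the problem is locally well conditioned. For worst-case nonseparable data our bound remains polynomial in $1/\lambda$.

\subsection{Organization and notation}
Section 2 treats optimality. Section 3 presents the method and the main theorem. Section 4 evaluates its bounds on separable and perturbed data, and Section 5 concludes.

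Dividing $X$ by $c>0$ replaces $(\bz,\lambda,\tau)$ by $(c\bz,\lambda/c^2,c^2\tau)$. We therefore assume
\[
|x_{ij}|\le1,\qquad 0<\lambda\le1,\qquad\text{and put}\quad\Lambda:=\ln(e/\lambda)\ge1.
\]
For $\alpha\subseteq[p]:=\{1,\dots,p\}$, the complement is $\overline\alpha$, and subscripts $\alpha$ select subvectors and submatrices. The $s$th largest magnitude in $\bz$ is $[\bz]_s^\downarrow$, the unit vectors are $\be_j$, and $H(\bz):=\nabla^2f(\bz)$. We write $\bw^\alpha$ for the minimizer of $f$ over vectors supported in $\alpha$, and $G_\alpha:=\|\nabla f(\bw^\alpha)\|_\infty$. Operation counts refer to real arithmetic with elementary functions.

\section{Optimality}
Put $r(t):=-\psi'(t)=1/(1+e^t)$, so that $\psi''=r(1-r)$. Fix a number $\lambda_{(2)}\le1/2$ that bounds $\lambda_{\max}((X^TX)_{TT})/(4n)$ for all $|T|=2$. The choice $\min\{\lambda_{\rm x},1/2\}$ is valid, and we assume $\lambda_{(2)}$ is no larger. Define the mean residual and a local smoothness constant by
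\[
\rho(\bz):=\frac1n\sum_{i=1}^nr(\langle\ba_i,\bz\rangle),\qquad \cL(\bz):=\lambda+\min\{\lambda_{(2)},4\rho(\bz)\}.
\]
Thus $\lambda\le\cL(\bz)\le\min\{L,3/2\}$. Parts i)--iii) below are versions of estimates in \cite{Bach,JT,AS}, and iv) comes from the usual entropy duality.

\begin{proposition}\label{basic}
The following hold for all $\bz,\bh\in\mathbb R^p$.
\begin{itemize}
\item[i)] With $\omega:=\|X\bh\|_\infty\le\|\bh\|_1$, we have $e^{-\omega}H(\bz)\preceq H(\bz+\bh)\preceq e^\omega H(\bz)$. The same bounds hold for $\rho$ and $\cL$.
\item[ii)] $\|\nabla\ell(\bz)\|_\infty\le\rho(\bz)\le\ell(\bz)$, and $H_{jj}(\bz)\le\cL(\bz)$ for all $j$.
\item[iii)] If $\|\bh\|_0\le2$ and $\|\bh\|_\infty\le\rho(\bz)/\cL(\bz)$, then
\[f(\bz+\bh)\le f(\bz)+\langle\nabla f(\bz),\bh\rangle+\cL(\bz)\|\bh\|^2/2.\]
\item[iv)] Each $\bw=\bw^\alpha$ satisfies $\ell(\bw)+\lambda\|\bw\|^2\le\rho(\bw)\ln(e/\rho(\bw))$.
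\end{itemize}
\end{proposition}
\begin{proof}
i) Both $\ln r$ and $\ln\psi''$ are $1$-Lipschitz.

ii) Use $|x_{ij}|\le1$, $\psi''\le1/4$ and $\psi''\le r\le-\ln(1-r)=\psi$.

iii) Every $2\times2$ principal block of $\nabla^2\ell$ has norm at most $\lambda_{(2)}$, which settles the case $\cL(\bz)=\lambda+\lambda_{(2)}$. Otherwise $\|\bh\|_1\le1/2$. On the segment from $\bz$ to $\bz+\bh$, such a block then has trace at most $2\sqrt e\,\rho(\bz)\le4\rho(\bz)$ by i).

iv) Since $\langle\nabla f(\bw),\bw\rangle=0$, the left side is the mean of $\psi(t)+tr(t)$ over $t=\langle\ba_i,\bw\rangle$. Now
\[\psi(t)+tr(t)=-r\ln r-(1-r)\ln(1-r)\le r\ln(e/r),\]
and Jensen's inequality finishes the proof.
\end{proof}

\begin{definition}[{\cite[Definition 2.3 and Lemma 2.2]{BE}}]
A feasible point $\bz$ is $\tau$-stationary if $\nabla f(\bz)$ vanishes on $\supp(\bz)$ and $\tau\|\nabla f(\bz)\|_\infty\le[\bz]_s^\downarrow$.
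\end{definition}

By \cite[Theorem 2.3]{WXZ}, such a point is a local minimizer, and a global one if $\tau>1/\lambda$. The next result measures what a smaller $\tau$ certifies.

\begin{theorem}\label{ratio}
If $\bz$ is $\tau$-stationary and $0<\tau\le1/\lambda$, then $f(\bz)\le(\lambda\tau)^{-2}f_s$.
\end{theorem}
\begin{proof}
We may assume $G:=\|\nabla f(\bz)\|_\infty>0$. Then $\bz$ has $s$ entries of magnitude at least $\tau G$. Let $\bu$ solve \eqref{P} and put $T:=\supp(\bu)\setminus\supp(\bz)$. At least $|T|$ indices of $\supp(\bz)$ lie outside $\supp(\bu)$. Strong convexity gives
\[
f(\bz)-f(\bu)\le\sum_{j\in T}\Big(G|u_j|-\frac{\lambda\tau^2G^2}2-\frac{\lambda u_j^2}2\Big)\le\Big(\frac1{(\lambda\tau)^2}-1\Big)\frac\lambda2\|\bu\|^2,
\]
and $(\lambda/2)\|\bu\|^2\le f_s$.
\end{proof}

We will attain $\tau=\theta/\cL(\bz)$. Only a constant factor can be gained beyond this, even when the residual is small.

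\begin{example}\label{sharp}\rm
Let $p=3$, $s=2$, $n\ge12$ and $\lambda\Lambda\le1/n$. Let the $\ba_i$ be $\be_2,\be_2,-\be_2,\be_3,\be_3,-\be_3$ and $n-6$ copies of $\be_1$. Then every $\tau$-stationary point has $\tau<24/\cL(\bz)$.

Indeed, $f$ is a sum of univariate functions, and the last two have their minimizers in $(0,\ln2)$. Hence $z_2,z_3\in[0,\ln2]$ and $[\bz]_2^\downarrow\le\ln2$. If $z_1=0$, then $|\nabla_1f(\bz)|\ge1/4$, so $\tau\cL(\bz)\le6\ln2$. Otherwise $z_2$ or $z_3$ vanishes, with partial derivative $-1/(2n)$, so $\tau\le2n\ln2$. In this case $\lambda z_1=(1-6/n)r(z_1)$ forces $z_1\le\Lambda$, and $\rho(\bz)\le\lambda z_1+3/n\le4/n$. Thus $\tau\cL(\bz)\le34\ln2<24$. Here $\ell(\bz)=O(1/n)$ too, so the order $1/(\lambda+\ell(\bz))$ cannot be exceeded either.
\end{example}

The dichotomy of Section 1.3 is expressed by two numbers.

\begin{definition}
A pair $(A,B)$ with $A,B\ge1$ is admissible if
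\begin{equation}\label{adm}
\rho(\bw^\alpha)\le\max\{AG_\alpha,\ B\lambda\}\qquad\text{whenever }|\alpha|\le s.
\end{equation}
\end{definition}
The pair $(1,1/\lambda)$ is always admissible. Section 4 provides much smaller ones.

\section{Convergence Analysis}
\subsection{The framework}
Put $\eta:=(1-\theta)/8$. The method keeps an index set $\alpha$ with $|\alpha|\le s$ and a point $\bz$ supported in $\alpha$. Write $\bg:=\nabla f(\bz)$ and $H:=H(\bz)$. There are three operations.

\paragraph{Newton step} Define
\begin{equation}\label{newton}
\begin{gathered}
\bd_\alpha:=-H_{\alpha\alpha}^{-1}\bg_\alpha,\qquad\bd_{\overline\alpha}:=0,\qquad\bz^+:=\bz+\bd/(1+\|X\bd\|_\infty),\\
\delta:=\sqrt{-\langle\bg,\bd\rangle},\qquad\xi:=2\delta/\sqrt\lambda,\qquad\nu:=\sqrt s\,\xi,
\end{gathered}
\end{equation}
with $\bd=0$ if $\alpha=\emptyset$. The number $\xi$ estimates the distance to $\bw^\alpha$.

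\paragraph{Exchange} Put $b:=\|\bg_{\overline\alpha}\|_\infty/\cL(\bz)$ and $m:=[\bz]_s^\downarrow$. The set $\alpha$ is examined once, at the first point where
\begin{equation}\label{test}
\xi<\eta b\quad\text{and}\quad\nu<\eta.
\end{equation}
If $m>(1-4\eta)b$, it is locked for good. Otherwise choose $j\notin\alpha$ maximizing $|g_j|$. If $|\alpha|=s$, also choose $i\in\alpha$ with $|z_i|=m$. Set
\begin{equation}\label{swap}
\widehat\alpha:=(\alpha\setminus\{i\})\cup\{j\},\qquad\widehat\bz:=\bz-z_i\be_i-(g_j/\cL(\bz))\be_j,
\end{equation}
omitting the terms with $i$ if $|\alpha|<s$.

\paragraph{Restart} On a new index set, the restricted problem may be badly conditioned even if the full data have a large margin. We enter its region of quadratic convergence by classical short-step path following \cite{Nes}, applied to the dual. For $\bq\in(0,1)^n$, let $Z(\bq)$ be supported in $\alpha$ with $Z(\bq)_\alpha:=(\lambda n)^{-1}\sum_iq_i(\ba_i)_\alpha$. Put
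\begin{align*}
D(\bq)&:=\frac1n\sum_i\big(q_i\ln q_i+(1-q_i)\ln(1-q_i)\big)+\frac\lambda2\|Z(\bq)\|^2,\\
P(\bq)&:=-\sum_i\ln\big(q_i(1-q_i)\big),\qquad\Phi_\mu:=\mu D+P.
\end{align*}
Start from $\bq=(1/2,\dots,1/2)^T$ and $\mu=\lambda/(2s)$. While $\mu<100ns^2/\lambda^2$, multiply $\mu$ by $1+1/(8\sqrt n)$ and take one full Newton step for $\Phi_\mu$. Denote the final $Z(\bq)$ by $R(\alpha)$.

\begin{algorithm}
\caption{\NE: Newton exchange method for SLR}
\begin{algorithmic}[1]
\STATE Choose $\theta\in(0,1)$. Set $\bz^0:=0$ and $\alpha:=\emptyset$, unlocked.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\bd,\xi,\nu,b,m$ at $(\bz^k,\alpha)$.
\STATE If \eqref{test} holds and $m>(1-4\eta)b$, lock $\alpha$.
\IF{\eqref{test} holds and $\alpha$ is unlocked}
\STATE Compute \eqref{swap} and set $\alpha:=\widehat\alpha$.
\STATE Let $\bz^{k+1}$ be whichever of $\widehat\bz$ and $R(\alpha)$ has the smaller value of $f$.
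\ELSE
\STATE Set $\bz^{k+1}:=(\bz^k)^+$ by \eqref{newton}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\rm
i) All iterates are feasible. The method needs no knowledge of $(A,B)$ or of a margin.

ii) Apart from restarts, an iteration costs $O(np+ns^2+s^3)$ operations, as in \cite{WXZ}. The Hessian of $\Phi_\mu$ is diagonal plus a matrix of rank at most $s$. By the Woodbury formula, each Newton step of a restart also needs only a system of order at most $s$, and costs $O(ns^2+s^3)$. Our counts of Newton steps include these.
\end{remark}

\subsection{Global and quadratic convergence}
We first analyse the three operations. The first lemma is a self-concordance argument in the manner of \cite{Bach,Nes}.

\begin{lemma}\label{lnewton}
Let $\supp(\bz)\subseteq\alpha$, $|\alpha|\le s$ and $\bw:=\bw^\alpha$. Let $\nu^+$ be the value of $\nu$ at $\bz^+$. Then
\begin{equation}\label{n1}
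f(\bz^+)\le f(\bz)-\lambda\xi^2/(8+4\nu),\qquad\nu^+\le\nu^2.
\end{equation}
If $\nu\le1/2$, then also
\begin{equation}\label{n2}
\begin{gathered}
\|\bz-\bw\|\le\xi,\qquad\|X(\bz-\bw)\|_\infty\le2\nu/3,\\
f(\bz)-f(\bw)\le\lambda\xi^2/3,\qquad\|\bg-\nabla f(\bw)\|_\infty\le\cL(\bz)\xi.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Write $\|\bh\|_H^2:=\bh^TH\bh$. For $\bh$ supported in $\alpha$,
\begin{equation}\label{norms}
\|X\bh\|_\infty\le\sqrt s\,\|\bh\|\le\sqrt{s/\lambda}\,\|\bh\|_H.
\end{equation}
Since $\|\bd\|_H=\delta$, we get $\omega:=\|X\bd\|_\infty\le\nu/2$. Put $\sigma:=1/(1+\omega)$. As $\sigma\omega\le\ln(1+\omega)$, the Hessian on the segment $[\bz,\bz^+]$ lies between $\sigma H$ and $H/\sigma$. Hence $f(\bz^+)\le f(\bz)-\sigma\delta^2/2$, which gives the first claim.

Let $\overline H$ be the mean Hessian on that segment. Then $\nabla_\alpha f(\bz^+)=(\sigma\overline H-H)_{\alpha\alpha}\bd_\alpha$ and $0\preceq H-\sigma\overline H\preceq(1-\sigma^2)H$. The new value of $\delta$ is therefore at most
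\[
\sigma^{-1/2}(1-\sigma^2)\delta=\omega(2+\omega)(1+\omega)^{-3/2}\delta\le2\omega\delta\le\nu\delta.
\]
This proves \eqref{n1}.

Now let $\nu\le1/2$, $\bh:=\bw-\bz$ and $\omega':=\|X\bh\|_\infty$. We have
\[
\delta\|\bh\|_H\ge-\langle\bg,\bh\rangle=\langle\nabla f(\bw)-\bg,\bh\rangle\ge\|\bh\|_H^2\int_0^1e^{-t\omega'}dt\ge\frac{\|\bh\|_H^2}{1+\omega'}.
\]
By \eqref{norms}, $\|\bh\|_H\le\delta+(\nu/2)\|\bh\|_H$, so $\|\bh\|_H\le4\delta/3$. The first two bounds in \eqref{n2} follow from \eqref{norms}, and the third from $f(\bz)-f(\bw)\le-\langle\bg,\bh\rangle$. Finally, for $t\in[0,1]$, the Cauchy--Schwarz inequality and Proposition \ref{basic} give
\[
|\be_j^TH(\bz+t\bh)\bh|\le e^{1/3}\sqrt{\cL(\bz)}\,\|\bh\|_H\le2\sqrt{\cL(\bz)}\,\delta\le\cL(\bz)\xi.
\]
Integration in $t$ yields the last bound.
\end{proof}

\begin{lemma}\label{lrestart}
A restart takes at most $\lceil9\sqrt n\ln(200ns^3/\lambda^3)\rceil$ Newton steps, and $f(R(\alpha))-f(\bw^\alpha)\le\lambda/(40s)$. Consequently, $\nu\le1/2$ at every iterate of \NE.
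\end{lemma}
\begin{proof}
The count follows from $\ln(1+1/(8\sqrt n))\ge1/(9\sqrt n)$.

For $c\ge0$, the function $cx\ln x-\ln x$ is standard self-concordant, because $cx+2\le2(cx+1)^{3/2}$. Hence so is $\Phi_\mu$, a sum of such functions and a convex quadratic. Let $\beta$ be its Newton decrement at $\bq$, that is, the norm of $\nabla\Phi_\mu(\bq)$ induced by $\nabla^2\Phi_\mu(\bq)^{-1}$. We use two facts valid for $\beta<1$ \cite[Theorems 4.1.13 and 4.1.14]{Nes}. A full Newton step stays in the domain and has decrement at most $(\beta/(1-\beta))^2$. The minimizer $\bq^\mu$ is within $\beta/(1-\beta)$ of $\bq$ in the norm induced by $\nabla^2\Phi_\mu(\bq)$.

At the starting point, $\nabla P=0$, $\nabla^2P=8I$ and $\|\nabla D\|\le s/(2\lambda)$, so $\beta\le1/9$. Suppose $\beta\le1/9$ and put $a:=1/(8\sqrt n)$. We have
\[
\nabla\Phi_{(1+a)\mu}=(1+a)\nabla\Phi_\mu-a\nabla P,\qquad\nabla^2\Phi_{(1+a)\mu}\succeq\nabla^2\Phi_\mu\succeq\nabla^2P,
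\]
and $\nabla P^T(\nabla^2P)^{-1}\nabla P\le n$. The update of $\mu$ thus raises the decrement to at most $(1+a)/9+a\sqrt n\le1/4$. The Newton step brings it back to at most $1/9$.

The point with entries $q_i^*:=r(\langle\ba_i,\bw^\alpha\rangle)$ satisfies $Z(\bq^*)=\bw^\alpha$ and $\nabla D(\bq^*)=0$. By convexity,
\[
\frac\lambda2\|Z(\bq^\mu)-\bw^\alpha\|^2\le D(\bq^\mu)-D(\bq^*)\le\frac1\mu\langle\nabla P(\bq^\mu),\bq^*-\bq^\mu\rangle\le\frac n\mu.
\]
The second quoted fact gives $\mu\lambda\|Z(\bq)-Z(\bq^\mu)\|^2\le1/64$. At termination, therefore,
\[\|R(\alpha)-\bw^\alpha\|^2\le4n/(\mu\lambda)\le\lambda/(25s^2).\]
Since $\|H_{\alpha\alpha}\|\le\lambda+s/4\le5s/4$ everywhere, the bound on $f$ follows.

After an exchange, this bound and \eqref{n1} give $\nu^2/(8+4\nu)\le1/40$, that is, $\nu\le1/2$. Initially $\nu=0$, and Newton steps preserve the bound.
\end{proof}

\begin{lemma}[Descent property]\label{lswap}
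Suppose \eqref{test} holds at $(\bz,\alpha)$, and let $\bw:=\bw^\alpha$.
\begin{itemize}
\item[i)] If $m>(1-4\eta)b$, then $\bw$ is $\theta/\cL(\bw)$-stationary.
\item[ii)] Otherwise, $f(\widehat\bz)\le f(\bw)-\eta G_\alpha^2/\cL(\bw)<f(\bw)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\cL:=\cL(\bz)$. By \eqref{n2} and Proposition \ref{basic} i),
\begin{equation}\label{cmp}
0<(1-\eta)\cL b\le G_\alpha\le(1+\eta)\cL b,\qquad\cL\le e^{2\eta/3}\cL(\bw)\le(1+\eta)\cL(\bw).
\end{equation}

i) As $1-4\eta=\theta+4\eta$, we get
\[[\bw]_s^\downarrow\ge m-\xi>(\theta+3\eta)b\ge\theta(1+\eta)^2b\ge\theta G_\alpha/\cL(\bw).\]

ii) Since $z_j=0$, we have $m\le b\le\rho(\bz)/\cL$, so Proposition \ref{basic} iii) applies to $\widehat\bz-\bz$. By \eqref{n2}, $|g_i|\le\eta\cL b$ for $i\in\alpha$, and $f(\bz)\le f(\bw)+\eta^2\cL b^2/2$. Note that $m=0$ if $|\alpha|<s$. In either case,
\begin{align*}
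f(\widehat\bz)&\le f(\bz)+\eta\cL bm+\cL m^2/2-\cL b^2/2\\
&\le f(\bw)-(\cL/2)\big(b^2-(m+\eta b)^2\big)\\
&\le f(\bw)-(\cL b^2/2)\big(1-(1-3\eta)^2\big)\le f(\bw)-2\eta\cL b^2.
\end{align*}
Finally, \eqref{cmp} gives $\cL b^2\ge G_\alpha^2/((1+\eta)^3\cL(\bw))$, and $(1+\eta)^3<2$.
\end{proof}

By Lemma \ref{lswap}, the values $f(\bw^\alpha)$ strictly decrease at each exchange. Hence the number $J$ of exchanges, including those that only add an index, is finite. Denote the successive index sets by $\alpha_0,\dots,\alpha_J$, and abbreviate
\[F_t:=f(\bw^{\alpha_t}),\qquad\rho_t:=\rho(\bw^{\alpha_t}),\qquad G_t:=G_{\alpha_t}.\]
The first part of the next lemma is a boosting-type argument, compare \cite{FS,AS}. The second counts steps at all scales, as in \cite{Zhang,SL}, here by integrating over the size of the gradient.

\begin{lemma}[Number of exchanges]\label{lcount}
Let $(A,B)$ be admissible. Among the indices $t<J$, at most $5A^2\Lambda^2/\eta$ have $\rho_t>B\lambda$, and at most $10sB/\eta$ have $\rho_t\le B\lambda$.
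\end{lemma}
\begin{proof}
Suppose $\rho_t>B\lambda\ge\lambda$. Then $G_t\ge\rho_t/A$ and $\cL(\bw^{\alpha_t})\le5\rho_t$. Proposition \ref{basic} ii) and iv) give $\lambda<F_t\le\Lambda\rho_t$. By Lemma \ref{lswap},
\[
F_{t+1}\le F_t-\frac{\eta\rho_t}{5A^2}\le\Big(1-\frac{\eta}{5A^2\Lambda}\Big)F_t.
\]
We have $F_0=\ln2<1$, and $F_t>\lambda$ at the last such index. So there are at most $1+5A^2\Lambda(\Lambda-1)/\eta\le5A^2\Lambda^2/\eta$ of them.

Let $I$ be the set of the remaining indices. For $t\in I$ we have $\cL(\bw^{\alpha_t})\le5B\lambda$, and so $F_t-F_{t+1}\ge cG_t^2$ with $c:=\eta/(5B\lambda)$. The gradient at $\bw^\alpha$ vanishes on $\alpha$, and $\bw^\alpha$ vanishes off $\alpha$. Strong convexity therefore gives, for every $\bu$,
\begin{equation}\label{gap}
f(\bw^\alpha)-f(\bu)\le\sum_{i\in\supp(\bu)}\big(G_\alpha|u_i|-\lambda u_i^2/2\big)_+\le\frac{\|\bu\|_0G_\alpha^2}{2\lambda}.
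\end{equation}
Let $\bu$ solve \eqref{P}, so that $F_J\ge f(\bu)$. For $x>0$, apply \eqref{gap} at the first $t\in I$ with $G_t\le x$, if there is one. Summing the decreases from that index on, we obtain
\[
c\sum_{t\in I:\,G_t\le x}G_t^2\le\sum_{i\in\supp(\bu)}|u_i|\big(x-\lambda|u_i|/2\big)_+.
\]
Multiply by $2/x^3$ and integrate over $(0,\infty)$. Each $t\in I$ contributes $c$ on the left, since $G_t>0$. Each $i$ contributes $2/\lambda$ on the right, since $\int_a^\infty2(x-a)x^{-3}dx=1/a$. Thus $c|I|\le2s/\lambda$.
\end{proof}

We can now state the main result. Put
\[
K:=30s/(\lambda\eta)^2,\qquad Q:=\lceil\log_2\log_2(2K)\rceil,\qquad N:=(J+1)(Q+2).
\]

\begin{theorem}[Global and quadratic convergence]\label{main}
Let $\{\bz^k\}$ be generated by \NE\ on any dataset, and let $(A,B)$ be any admissible pair.
\begin{itemize}
\item[i)] The sequence converges to a $\tau_*$-stationary point $\bz^*$, where
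\[\tau_*:=\theta/\cL(\bz^*)\ge\theta/\min\{L,\ \lambda+4\ell(\bz^*)\}.\]
\item[ii)] The number of exchanges satisfies $J\le40(A^2\Lambda^2+2sB)/(1-\theta)$.
\item[iii)] For every $k>N$,
\begin{equation}\label{rate}
\|\bz^k-\bz^*\|\le2^{-2^{k-N}}.
\end{equation}
Once the right side is below every nonzero $|z_i^*|$, we have $\supp(\bz^*)\subseteq\supp(\bz^k)$, with equality if $\|\bz^*\|_0=s$. After the last exchange,
\[
\|\bz^{k+1}-\bz^*\|\le7\sqrt s\Big(1+\frac{\min\{\lambda_{\rm x},s\rho(\bz^*)\}}\lambda\Big)\|\bz^k-\bz^*\|^2.
\]
\item[iv)] For $0<\varepsilon\le1/2$, the total number of Newton steps needed to reach $\|\bz^k-\bz^*\|\le\varepsilon$ is at most
\begin{equation}\label{total}
O\big((A^2\Lambda^2+sB)\sqrt n\,\ln(ens/\lambda)\big)+\log_2\log_2(1/\varepsilon).
\end{equation}
\item[v)] If $s>40A^2\Lambda^2/(1-\theta)$, then $\tau_*\ge\theta/(5B\Lambda\lambda)$ and $f(\bz^*)\le(5B\Lambda/\theta)^2f_s$.
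\end{itemize}
\end{theorem}
\begin{proof}
Subscripts $k$ indicate quantities computed at $\bz^k$.

i) After the last exchange only Newton steps on $\alpha_J$ occur. By Lemmas \ref{lnewton} and \ref{lrestart}, $\xi_k\to0$ and $\bz^k\to\bz^*:=\bw^{\alpha_J}$. If $\alpha_J$ is ever locked, Lemma \ref{lswap} i) applies. Otherwise \eqref{test} always fails on $\alpha_J$, so $\eta b_k\le\xi_k$ for large $k$. Then $\nabla f(\bz^*)=0$, and $\bz^*$ is $\tau$-stationary for every $\tau$.

ii) This is Lemma \ref{lcount}.

iii) Exchanges may occur arbitrarily late, so we need a measure of progress that they cannot spoil. Put
\[\Delta_k:=f(\bz^k)-f(\bz^*),\qquad E_k:=10sK\Delta_k/\lambda.\]
Both are nonincreasing by \eqref{n1} and Lemma \ref{lswap} ii). Let $\alpha_t$ be the index set at $\bz^k$, and $\bw:=\bw^{\alpha_t}$. Since $\nu_k\le1/2$ and $f(\bw)\ge f(\bz^*)$, \eqref{n1} gives
\begin{equation}\label{low}
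\Delta_k\ge\lambda\xi_k^2/10,\qquad\text{that is,}\qquad E_k\ge K\nu_k^2.
\end{equation}

We first bound the distance by $E_k$. Strong convexity gives $\|\bz^k-\bw\|^2\le2\Delta_k/\lambda$. If $t<J$, it also gives
\[(\lambda/2)\|\bz^*-\bw\|^2\le-\langle\nabla f(\bw),\bz^*-\bw\rangle\le\sqrt s\,G_t\|\bz^*-\bw\|,\]
while Lemma \ref{lswap} yields $G_t^2\le3\Delta_k/(2\eta)$. If $t=J$, then $\bw=\bz^*$. In both cases,
\begin{equation}\label{dist}
\|\bz^k-\bz^*\|^2\le4\Delta_k/\lambda+12s\Delta_k/(\eta\lambda^2)\le E_k.
\end{equation}

Call $k$ good if no exchange is made at $k$ and $\nu_k\le1/(2K)$. We claim that
\begin{equation}\label{up}
E_k\le K^2\nu_k^2\le1/4\qquad\text{for good }k.
\end{equation}
If $t<J$, then $\alpha_t$ is never locked, so \eqref{test} fails at $k$. As $\nu_k<\eta$, this means $b_k\le\xi_k/\eta$. By \eqref{n2}, $G_t\le\cL(\bz^k)(b_k+\xi_k)\le2\xi_k/\eta$. Then \eqref{n2} and \eqref{gap} with $\bu=\bz^*$ give
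\[
\Delta_k\le\lambda\xi_k^2/3+2s\xi_k^2/(\lambda\eta^2)\le3\nu_k^2/(\lambda\eta^2).
\]
If $t=J$, the same bound follows from \eqref{n2} alone. This proves \eqref{up}.

If $k$ and $k+1$ are both good, then \eqref{up}, \eqref{n1} and \eqref{low} show that
\[E_{k+1}\le K^2\nu_{k+1}^2\le K^2\nu_k^4\le E_k^2.\]
On each index set, $\nu\le1/(2K)$ after $Q$ Newton steps. So the pair $k,k+1$ can fail to be good only if $k$ is among the first $Q$ or the last two iterations on its index set. There are at most $N$ such $k$ in total. Hence, for $k>N$, the quantity $E$ has been squared at least $k-N$ times from a value at most $1/4$, and has never increased. With \eqref{dist} this proves \eqref{rate}. The statement on supports follows, because $\|\bz^k\|_0\le s$.

After the last exchange, $\|X(\bz^k-\bz^*)\|_\infty\le1/3$ by \eqref{n2}. Proposition \ref{basic} i) gives
\[\Delta_k\le\tfrac12e^{1/3}\big(\lambda+\min\{\lambda_{\rm x},s\rho(\bz^*)\}\big)\|\bz^k-\bz^*\|^2.\]
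Also $\|\bz^{k+1}-\bz^*\|\le\xi_{k+1}\le\sqrt s\,\xi_k^2\le10\sqrt s\,\Delta_k/\lambda$. Since $5e^{1/3}<7$, the quadratic estimate follows.

iv) By \eqref{rate}, $N+1+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations suffice. Add the steps of at most $J$ restarts, and use ii) and Lemma \ref{lrestart}.

v) If $J<s$, then $|\alpha_J|<s$ and $\alpha_J$ is never locked. Thus $\nabla f(\bz^*)=0$, and \eqref{adm} gives $\rho(\bz^*)\le B\lambda$. If $J\ge s$, Lemma \ref{lcount} provides a $t$ with $\rho_t\le B\lambda$. For $0<x\le\min\{1,B\lambda\}$ we have $x\ln(e/x)\le B\lambda\Lambda$. Hence $\rho(\bz^*)\le F_t\le B\lambda\Lambda$ by Proposition \ref{basic}. In both cases $\cL(\bz^*)\le5B\Lambda\lambda$, and Theorem \ref{ratio} completes the proof.
\end{proof}

\begin{remark}\rm
By \eqref{dist} and \eqref{up}, $\|\bz^k-\bz^*\|\le K\nu_k$ at every good iteration. One may therefore stop, with certified error $\varepsilon\le1/2$, when no exchange is due and $K\nu_k\le\varepsilon$.
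\end{remark}

\section{Complexity on Separable and Perturbed Data}
It remains to find admissible pairs that depend at most logarithmically on $\lambda$. The results of this section are theoretical, and we report no numerical experiments.

\subsection{Separable data}
The first inequality in the next proof is the classical link between margin and gradient in boosting \cite{FS,JT}. Proposition \ref{basic} iv) lets us absorb the ridge term.

\begin{theorem}\label{sep}
Suppose that $\langle\ba_i,\bv\rangle\ge1$ for all $i$, for some $\bv\in\mathbb R^p$ of any sparsity. Then
\[A=2\|\bv\|_1,\qquad B=\max\{1,4\|\bv\|^2\Lambda\}\]
is admissible for every $s$ and $\lambda$. Hence \NE\ makes
\[J=O\big(s+s\|\bv\|^2\Lambda+\|\bv\|_1^2\Lambda^2\big)\]
exchanges, and \eqref{total} is at most cubic in $\Lambda$. In particular, if $\varsigma:=\lambda_{\min}(XX^T)>0$, then for all labels
\[J\le(80s+480np\Lambda^2/\varsigma)/(1-\theta).\]
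\end{theorem}
\begin{proof}
Since $|x_{ij}|\le1$, we have $\|\bv\|_1\ge1$. Let $\bw=\bw^\alpha$ and suppose $\rho:=\rho(\bw)>B\lambda$. Then
\[
\rho\le-\langle\nabla\ell(\bw),\bv\rangle\le G_\alpha\|\bv\|_1+\lambda\|\bw\|\|\bv\|.
\]
As $\rho>\lambda$, Proposition \ref{basic} iv) gives $\lambda\|\bw\|^2\le\rho\Lambda$. The last term is thus at most $\|\bv\|\sqrt{\lambda\rho\Lambda}\le\rho/2$, and $\rho\le AG_\alpha$ follows.

If $\varsigma>0$, take $\bv=X^T(XX^T)^{-1}(2\by-\mathbf1)$. Then $\langle\ba_i,\bv\rangle=1$, $\|\bv\|^2\le n/\varsigma$ and $\|\bv\|_1^2\le np/\varsigma$. Apply Theorem \ref{main} ii).
\end{proof}

\begin{example}\rm
Let $X$ have independent uniform $\pm1$ entries, with $p\ge2n$. By \cite[Theorem 1.1]{RV}, there is an absolute $c>0$ such that $\varsigma\ge cp$ with probability at least $1-2e^{-cp}$. On this event $J=O(s+n\Lambda^2)$, simultaneously for all labels, all $s$ and all $\lambda$.
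\end{example}

On separable data, Theorem \ref{main} v) applies once $s>160\|\bv\|_1^2\Lambda^2/(1-\theta)$. Then $\tau_*$ is within a factor $O(\Lambda+\|\bv\|^2\Lambda^2)$ of $1/\lambda$, the threshold that certifies global optimality.

\subsection{Perturbed data}
We now drop separability and allow any relation between $n$ and $p$. We use smoothed analysis \cite{ST} in the bounded density model of \cite{BV}. The labels are fixed arbitrarily, and the $x_{ij}\in[-1,1]$ are independent with densities bounded by $\phi$. This includes an arbitrary matrix plus independent uniform noise of width $1/\phi$, provided the entries stay in $[-1,1]$. The first step of the proof is an elementary version of the smoothed bounds on condition numbers of linear inequalities \cite{DST}.

\begin{theorem}\label{smooth}
Fix $\lambda$ and $\zeta\in(0,1)$, and put $\gamma:=\zeta/(8np\phi)$. With probability at least $1-\zeta$, the pair
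\[A=3np/\gamma^3,\qquad B=4p\Lambda/\gamma^2\]
is admissible for every $s<p$. On this event, \NE\ reaches distance $\varepsilon\le1/2$ from its $\tau_*$-stationary limit within
\[
O\big((np)^8(\phi/\zeta)^6\sqrt n\,\Lambda^2\ln(ens/\lambda)\big)+\log_2\log_2(1/\varepsilon)
\]
Newton steps.
\end{theorem}
\begin{proof}
Since $\phi\ge1/2$, we have $\gamma<1$. We exclude two events, each of probability at most $\zeta/2$.

First, consider the signed margin
\[\Gamma:=\max_{\|\bv\|_\infty=1}\min_i\langle\ba_i,\bv\rangle.\]
It is the largest of the $2p$ numbers obtained by maximizing over a single face $v_j=\pm1$ of the cube. Fix a face and condition on all columns but the $j$th. The corresponding number is a function $M(\bc)$ of the independent variables $c_i:=\pm a_{ij}$. It is nondecreasing in each of them, and $M(\bc+t\mathbf1)=M(\bc)+t$.

Suppose $|M(\bc)|<\gamma$, and raise $c_1,\dots,c_n$ by $2\gamma$ one after another. Then $M$ crosses the level $\gamma$ at some step $i$. Given the other variables, monotonicity shows that a crossing at step $i$ confines $c_i$ to an interval of length $2\gamma$. A union bound over steps and faces gives
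\[\Pr(|\Gamma|<\gamma)\le4np\phi\gamma=\zeta/2.\]

Second, let $\bu^j:=\bw^{[p]\setminus\{j\}}$ and $r_i^j:=r(\langle\ba_i,\bu^j\rangle)$. These do not depend on column $j$, and $\nabla_jf(\bu^j)=-n^{-1}\sum_ir_i^ja_{ij}$. Condition on the other columns, and then on all entries of column $j$ except one with the largest $r_i^j$. This shows that
\[\Pr\big(|\nabla_jf(\bu^j)|<2\gamma\max_ir_i^j\big)\le4n\phi\gamma.\]
The union of these $p$ events has probability at most $\zeta/2$.

Assume that neither event occurs. If $\Gamma\ge\gamma$, Theorem \ref{sep} applies with $\|\bv\|_\infty\le1/\gamma$, and gives an admissible pair no larger than $(A,B)$.

Let $\Gamma\le-\gamma$. Then every $\bz$ has a sample with $\langle\ba_i,\bz\rangle\le-\gamma\|\bz\|_\infty$. For the unconstrained minimizer $\bu$ of $f$, this gives $1>f(\bu)\ge\gamma\|\bu\|_\infty/n$, so $\|\bu\|_1\le np/\gamma$. It also gives $\max_ir_i^j\ge1/2$, and hence $|\nabla_jf(\bu^j)|\ge\gamma$ for all $j$. Since $H_{jj}\le5/4$ everywhere, a step along $\be_j$ shows that $f(\bu^j)-f(\bu)\ge\gamma^2/3$. Every $\alpha$ with $|\alpha|<p$ omits some $j$. By convexity and $\langle\nabla f(\bw^\alpha),\bw^\alpha\rangle=0$,
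\[
\gamma^2/3\le f(\bw^\alpha)-f(\bu)\le G_\alpha\|\bu\|_1\le G_\alpha\,np/\gamma.
\]
Thus $AG_\alpha\ge1\ge\rho(\bw^\alpha)$, and $(A,B)$ is admissible. The count follows from \eqref{total}.
\end{proof}

\section{Conclusion}
The mean residual controls the curvature of the logistic loss and, on separable or perturbed data, also bounds the gradient from below until the ridge term takes over. This allowed us to raise the stationarity parameter of \cite{WXZ} from order $\lambda^2$ to order $1/(\lambda+\ell(\bz^*))$, and to bound the number of Newton steps by a polynomial in $\log(1/\lambda)$ on such data. We have not proved a bound of this kind for worst-case nonseparable data, and we do not claim that the exponents in Theorems \ref{sep} and \ref{smooth} are optimal.

\end{document}
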